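# SOLA: Recovering Discrete Quality from Additively Confounded Judges under Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

LLM judges respond both to quality and to shared confounders such as length and style. Guarantees for separating the two without labels typically require independence, orthogonal loadings, or discrete confounders. We show that *overlap* can replace these requirements: every quality level has probability bounded away from zero given the confounders, whose distribution is otherwise arbitrary. We assume a fixed finite quality scale, additive effects, a quality loading outside the span of the confounder loadings, and Gaussian noise of unknown covariance.

With $k$ confounders, the score distribution determines the posterior of quality up to $k+1$ candidates and reversal of the scale. This bound is sharp. At constant noise level and with polynomially bounded parameters, a quasi-polynomial-time algorithm produces a list from which polylogarithmically many human labels select a linear aggregator within any fixed tolerance of optimal. If the noise covariance is known, polynomial time and a list of linear size suffice. Lower bounds show that overlap cannot be dropped, and that with unknown covariance the cost must grow exponentially with the noise level.

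## 1 Introduction

Averaging LLM judges removes their independent errors and leaves their shared biases in place. Zhao et al. (2026) address this with CARE, which models scores through a latent quality $Q$, latent confounders $C$, and direct dependence among judges. They identify three obstacles: the latents are unobserved, the dependence among judges is unknown, and quality must be told apart from the confounders.

Their guarantees cover two special cases. The spectral guarantee needs Gaussian latents with diagonal latent precision and orthogonal loadings. The tensor guarantee needs a binary confounder and a correct partition of the judges into three conditionally independent groups. Real confounders need not fit either case. Length is continuous, skewed, and correlated with quality, and it may influence the judges more than quality does. This raises the question of whether ***quality can be recovered without a model for the confounders***.

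We answer it for additive effects and discrete quality. The key assumption is overlap, familiar from causal inference (Rosenbaum & Rubin, 1983): at any length and in any style, an answer may be good or bad. Our method, SOLA (Stein-Operator Label-free Aggregation), does not fit the confounders. It searches for a first-order differential operator that acts inside expectations as multiplication by the unseen label.

**Summary of Contributions.** All results concern the additive Gaussian-noise model of Section 3.1. The algorithms also assume polynomially bounded parameters and subexponential tails.

1. **Identifiability.** Under overlap, at most $k+1$ posteriors are compatible with the scores, up to reversal of the scale. For bounded confounders with a density there is exactly one (Theorem 4.1).
2. **Recovery with unknown noise.** At constant noise level, SOLA runs in quasi-polynomial time. Polylogarithmically many labels then give a near-optimal linear aggregator (Theorem 4.2, Corollary 4.4).
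3. **Polynomial time.** Suppose the noise covariance is known, or the noiseless scores satisfy enough low-degree equations. Then polynomial time and $O(\log p)$ labels suffice for $p$ judges at fixed tolerance (Theorem 4.3).
4. **Limits.** Without overlap there can be exponentially many posteriors. With overlap and unknown noise, exponential dependence on the noise level is unavoidable (Proposition 4.5).

## 2 Background and Overview

**Stein operators.** Let $u$ be an affine function on $\mathbb R^p$, identified with its coefficient vector, and let $v\in\mathbb R^p$. For $\theta=(u,v)$ define
$$T_\theta g=ug-\partial_v g .$$
If $G\sim N(0,\Sigma)$ and $v=\Sigma\nabla u$, Gaussian integration by parts (Stein, 1981) gives
$$\mathbb E[(T_\theta g)(x+G)]=u(x)\,\mathbb E[g(x+G)].$$
Thus $T_\theta$ multiplies by the *noiseless* value of $u$.

**Pseudo-expectations.** A pseudo-expectation of degree $2\ell$ and radius $s$ is a linear functional $\tilde{\mathbb E}$ on polynomials in $\theta$ of degree at most $2\ell$ such that
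$$\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}h^2\ge0,\qquad \tilde{\mathbb E}[(s^2-|\theta|^2)h^2]\ge0$$
whenever the degrees allow. These functionals obey Cauchy–Schwarz, and semidefinite programming optimizes over them (Lasserre, 2001).

## 3 SOLA: Stein-Operator Label-free Aggregation

### 3.1 Framework Setup

Fix a rating scale $\mathcal A\subset\mathbb R$ with $m\ge2$ levels, shifted so that $\sum_{q\in\mathcal A}q=0$. Put $P(t)=\prod_{q\in\mathcal A}(t-q)$. All implicit constants may depend on $\mathcal A$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

An item has quality $Q\in\mathcal A$ and confounders $C\in\mathbb R^k$. Its $p$ scores are
$$J=X+G,\qquad X=aQ+Z,\qquad Z=b+BC,\tag{1}$$
where $G\sim N(0,\Sigma)$ is independent of $(Q,C)$ and $\Sigma\succ0$. Items are i.i.d. The parameters $a,b,B,\Sigma,k$ and the law of $(Q,C)$ are unknown. A pairwise Markov random field with conditionally Gaussian judges has this form, whatever its graph.

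**Goals and Assumptions.** We make two structural assumptions.

- **(A1) Distinct loading.** $a\notin\operatorname{range}(B)$. Equivalently, some affine $w$ satisfies $w(aq+b+Bc)=q$ for all $q,c$.
- **(A2) Overlap.** For some $\gamma>0$, almost surely $\Pr(Q=q\mid C)\ge\gamma$ for every $q\in\mathcal A$.

For the algorithms we also assume a known bound $R\ge p+2$.

- **(A3) Size.** We have $\gamma\ge1/R$, $\ I/R\preceq\Sigma\preceq RI$, $\ |a|,|w|\le R$, and $(\mathbb E|J|^j)^{1/j}\le Rj$ for all $j\ge1$.

A *noise level* is a number $\sigma\ge2$ such that
$$\mathbb E\,w(J)^2\le\sigma^2,\qquad a^\top\operatorname{Cov}(J)^{-1}a\le\sigma^2 .$$
The second quantity is always $O(1/\gamma)$, since $\operatorname{Cov}(J)\succeq\mathbb E[\operatorname{Var}(Q\mid C)]\,aa^\top$. So for constant $\gamma$, a constant noise level means that some unknown combination of judges equals $Q$ plus noise of constant variance. The confounders may be much stronger than quality.

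The parameter $\theta^*=(w,\Sigma\nabla w)$ satisfies, for every polynomial $g$,
$$\mathbb E[T_{\theta^*}g(J)]=\mathbb E[Qg(J)],\qquad \mathbb E[P(T_{\theta^*})g(J)]=0.\tag{2}$$
The second equation involves no labels. Our goal is to use it to approximate the first.

Call $\theta$ an **$\varepsilon$-surrogate of degree $d$** if every polynomial $g$ of degree at most $d$ satisfies
$$\big|\mathbb E[T_\theta g(J)]-\mathbb E[Qg(J)]\big|\le\varepsilon\|g(J)\|_2 .$$
Up to an additive constant, the unlabeled objective $\mathbb E[g^2-2T_\theta g]$ is then within $2\varepsilon\|g(J)\|_2$ of the supervised risk $\mathbb E(g(J)-Q)^2$.

### 3.2 SOLA Algorithm

Let $\hat{\mathbb E}$ denote the average over unlabeled items. Call $\tilde{\mathbb E}$ *feasible* if
$$\sum_g\tilde{\mathbb E}\Big[\big(\hat{\mathbb E}[P(T_\theta)g(J)]\big)^2\Big]\le\eta^2,$$
where $g$ ranges over monomials of degree at most $\ell$.

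The confounders can create exponentially many solutions of these equations, so feasibility alone does not locate $\theta^*$. SOLA instead looks for a feasible functional that is as spread out as possible around a current center. Optimality forces one of two outcomes:

- An explicit tensor points from the center toward $\theta^*$, and the center can be improved.
- The point $\theta^*$ is a diffuse combination of solutions. Their noise then averages out, and overlap forces their mean to be a surrogate.

Let $\mathbf m(\theta)$ be the vector of all monomials of degree at most $m$. The parameters below are fixed in Appendix A.4.

> **Algorithm 1: SOLA (one run)**
>
> 1. Whiten the scores. Set $s=4\sigma$ and $\theta_0=0$.
> 2. Repeat the following $\lceil2Lt\rceil+1$ times.
>    - **Spread.** Put $y=(\theta-\theta_0)/(2s)$. Over nonnegative multiples $\Lambda$ of feasible functionals, maximize the concave objective
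>    $$\log\det\big(\tau I+\Lambda[\mathbf m\mathbf m^\top]\big)-\Lambda[1]-\frac1{2\kappa}\sum_{i=D}^L\big\|\Lambda[y^{\otimes i}]\big\|_F^2.\tag{3}$$
>    - **Record.** If $\Lambda[1]>0$, add $\Lambda[\theta]/\Lambda[1]$ to the list.
>    - **Move.** Draw $i$ uniformly from $\{D,\dots,L\}$ and independent standard Gaussian vectors $h_1,\dots,h_{i-1}$. Put $f=\Lambda[y\prod_j\langle h_j,y\rangle]$. If $f\ne0$, add $2s(2Lt)^{-1/2}f/|f|$ to $\theta_0$ and project onto the ball of radius $s$.

The output is the union of the lists from $e^{O(L^2t^2)}$ runs on the same data.

### 3.3 Symmetry Breaking

A discrete confounder can satisfy exactly the same assumptions as quality, so in general the output must be a list. Like the anchor-set option in CARE, we choose from it using human labels. Their number is logarithmic in the length of the list.

## 4 Theoretical Analysis

We treat exact identifiability, recovery with unknown noise, polynomial-time recovery, and lower bounds in turn. Proofs are in Appendix A.

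Call two models *equivalent* if they give the same joint law of $(Q,J)$, possibly after replacing $Q$ by $-Q$.

**Theorem 4.1 (Identifiability).** *Let a model (1) with $k$ confounders satisfy (A1) and (A2). Consider all models satisfying (A1) and (A2) that give the same law of $J$, allowing any number of confounders and any $\gamma>0$. They fall into at most $k+1$ equivalence classes, and this bound is attained. If $C$ is bounded and has a density, there is exactly one class.*

The bound $k+1$ needs no moment assumption on $C$. We next turn to finite samples.

**Theorem 4.2 (Recovery with unknown noise).** *Assume (A1)–(A3), a known noise level $\sigma\le R$, and an integer $2\le D\le R$. There is an $N$ with*
$$\log N=(D\sigma)^{O(1)}R^{O(1/D)}$$
*such that SOLA uses $R^{O(D)}$ unlabeled items, runs in time $NR^{O(D)}$, and returns at most $N$ candidates. With probability at least $0.9$, one of them is a $(1/R)$-surrogate of degree $D-1$.*

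Taking $D=\Theta(\log R)$ gives $\log N=\operatorname{poly}(\sigma,\log R)$ and quasi-polynomial time at constant $\sigma$. Taking $D$ and $\sigma$ constant gives polynomially many unlabeled items and $\log N=O_{D,\sigma}(R^{O(1/D)})$.

The difficulty in Theorem 4.2 is that confounders can imitate Gaussian noise. Either of the following conditions removes it.

- **(N1)** We are given $\hat\Sigma$ with $\|\hat\Sigma-\Sigma\|_{\rm op}\le R^{-K}$, for a sufficiently large constant $K$.
- **(N2)** For a known constant $d$, there are at most $R$ unknown polynomials $f_i$, of degree at most $d$ and with coefficients bounded by $R$, such that $f_i(X)=0$ almost surely and $\sum_i\mathbb E(\partial_\xi f_i(X))^2\ge|\xi|^2/R$ for all $\xi$.

Whatever the law of $(Q,C)$, the matrix $\Sigma^{-1}-\operatorname{Cov}(J)^{-1}$ has rank at most $k+1$. Hence (N1) holds whenever the sparse-plus-low-rank step of CARE is sufficiently accurate. With well-conditioned loadings, (N2) covers, for example, confounders on a sphere with well-conditioned second moments.

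**Theorem 4.3 (Polynomial-time recovery).** *Assume (A1)–(A3) and either (N1) or (N2). An algorithm using $R^{O(1)}$ time and unlabeled items returns at most $2(p+1)$ candidates. With probability at least $0.9$, one candidate $(u,v)$ satisfies $\|u(X)-Q\|_2\le1/R$ and is a $(1/R)$-surrogate of every degree.*

For this candidate, the score $u(J)$ equals quality plus independent Gaussian noise, up to an $L^2$ error of $1/R$.

**Corollary 4.4 (Human labels).** *Let $\varepsilon\in[1/R,1]$, and suppose either algorithm succeeds with a list of length $N\ge2$. Then $O(\varepsilon^{-2}\log N)$ labeled items suffice to find, with probability $0.9$, an affine aggregator whose mean squared error is within $O(\varepsilon^2)$ of the best affine aggregator.*

When $R=\operatorname{poly}(p)$ and $\sigma,\varepsilon$ are constant, this is $\operatorname{polylog}(p)$ labels under Theorem 4.2. Under Theorem 4.3 it is $O(\log p)$.

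**Proposition 4.5 (Limits).** *Let $\mathcal A=\{\pm1\}$.*

1. *There are $2^{p-1}$ inequivalent models satisfying (A1), with $\Sigma=I/p$ and $\sigma=2$, that give the same law of $J$.*
2. *There is a family satisfying (A1)–(A3), with $\gamma=1/9$, $R=\operatorname{poly}(p)$ and $\sigma=O(p)$, on which the following holds. Any procedure that lists, with probability $1/2$, an estimate of $\mathbb E[QJ]$ with relative error at most $1/4$ needs $e^{\Omega(p)}$ unlabeled items or a list of length $e^{\Omega(p)}$.*

Part 2 shows that Theorem 4.3 fails if both (N1) and (N2) are dropped.

## 5 Related Work

**Label Aggregation.** Classical identification rests on conditional independence (Dawid & Skene, 1979; Allman et al., 2009; Anandkumar et al., 2014). For LLM judges, Balasubramanian et al. (2026) model dependence by Ising interactions, CARE models the confounders, and Shin & Sala (2026) calibrate with interventions. Gamba et al. (2026) show that quality cannot be recovered from ratings alone in a continuous factor model. Our results require discrete quality, but ***no independent views, interventions, or distributional model of the confounders***.

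**Source Separation.** Independent component analysis tolerates unknown Gaussian noise when the sources are independent (Arora et al., 2012; Belkin et al., 2013). The closest work on dependent sources is Jaffe et al. (2018). There all latents are binary, the noise is spherical, and the running time is in general exponential in the number of latents. Slawski et al. (2013) and Kueng & Tropp (2019) give guarantees for noiseless binary factorization. The idea that a product-shaped support can replace independence appears, for bounded noiseless sources, in Cruces (2010) and Ahuja et al. (2023). We know of no earlier guarantee that combines arbitrary dependent confounders with an unknown noise covariance.

**Techniques.** Spread-out pseudo-distributions were used for list decoding by Karmalkar et al. (2019) and Raghavendra & Yau (2020). Rounding by random contractions follows Barak et al. (2015) and Ma et al. (2016). The log-determinant objective comes from optimal design (Kiefer & Wolfowitz, 1960). Theorem 4.3 also adapts barycentric spanners (Awerbuch & Kleinberg, 2008) and Jennrich's simultaneous diagonalization. The main new step is Lemma A.3, which converts overlap into correctness of a diffuse solution.

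## 6 Conclusion

In the additive Gaussian-noise model with discrete quality and a distinct quality loading, overlap gives **(i)** identifiability up to a sharp finite list, **(ii)** quasi-polynomial recovery at constant noise level, and **(iii)** polynomial recovery under (N1) or (N2). The last two assume the size bounds (A3).

Whether polynomial time is possible in (ii) remains open. We do not cover interactions between quality and confounders, which CARE-Tensor permits, and we have not evaluated the algorithms empirically.

## References

- Ahuja, Mahajan, Wang & Bengio (2023). Interventional causal representation learning. *ICML*.
- Allman, Matias & Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*
- Anandkumar, Ge, Hsu, Kakade & Telgarsky (2014). Tensor decompositions for learning latent variable models. *JMLR*.
- Arora, Ge, Moitra & Sachdeva (2012). Provable ICA with unknown Gaussian noise. arXiv:1206.5349.
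- Awerbuch & Kleinberg (2008). Online linear optimization and adaptive routing. *JCSS*.
- Balasubramanian, Podkopaev & Kasiviswanathan (2026). Dependence-aware label aggregation for LLM-as-a-judge via Ising models. arXiv:2601.22336.
- Barak, Kelner & Steurer (2015). Dictionary learning and tensor decomposition via the sum-of-squares method. *STOC*.
- Belkin, Rademacher & Voss (2013). Blind signal separation in the presence of Gaussian noise. *COLT*.
- Cruces (2010). Bounded component analysis of linear mixtures. *IEEE Trans. Signal Process.*
- Dawid & Skene (1979). Maximum likelihood estimation of observer error-rates using the EM algorithm. *JRSS C*.
- Gamba, Ha, Romero & Schoenebeck (2026). Can ideologues agree on quality? arXiv:2611.28615.
- Jaffe, Weiss, Carmi, Kluger & Nadler (2018). Learning binary latent variable models: a tensor eigenpair approach. arXiv:1802.09656.
- Karmalkar, Klivans & Kothari (2019). List-decodable linear regression. *NeurIPS*.
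- Kiefer & Wolfowitz (1960). The equivalence of two extremum problems. *Canad. J. Math.*
- Kueng & Tropp (2019). Binary component decomposition, Part I. arXiv:1907.13603.
- Lasserre (2001). Global optimization with polynomials and the problem of moments. *SIAM J. Optim.*
- Ma, Shi & Steurer (2016). Polynomial-time tensor decompositions with sum-of-squares. *FOCS*.
- Raghavendra & Yau (2020). List decodable learning via sum of squares. *SODA*.
- Rosenbaum & Rubin (1983). The central role of the propensity score in observational studies for causal effects. *Biometrika*.
- Shin & Sala (2026). VoirDire: counterfactual calibration for reliable LLM-as-a-judge aggregation. arXiv:2611.00491.
- Slawski, Hein & Lutsik (2013). Matrix factorization with binary components. *NeurIPS*.
- Stein (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*
- Zhao, Shin, Huang, Namburi & Sala (2026). CARE: confounder-aware aggregation for reliable LLM evaluation. arXiv:2603.00039.

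## Appendix A: Theory

### A.1 Notation and Operator Identities

For $\theta=(u,v)$ put
$$\xi=v-\Sigma\nabla u,\qquad U_\theta=u-\partial_\xi.$$
Write $\langle f\rangle=\mathbb Ef(X)$ and $\mathcal Hg(x)=\mathbb Eg(x+G)$. Integration by parts gives $\mathcal HT_\theta=U_\theta\mathcal H$. The operator $\mathcal H$ is invertible on polynomials of each bounded degree. The operator $U_{\theta^*}$ is multiplication by $w$.

As formal power series, $e^{tU_\theta}f=e^{tu-t^2(\partial_\xi u)/2}f(\cdot-t\xi)$. Comparing coefficients gives, for every univariate polynomial $\psi$,
$$(\psi(U_\theta)1)\,f=\sum_j\frac1{j!}\psi^{(j)}(U_\theta)\,\partial_\xi^jf,\qquad \partial_z(\psi(U_\theta)1)=(\partial_zu)\,\psi'(U_\theta)1.\tag{4}$$
Both commutators $[T_\theta,T_{\theta'}]$ and $[U_\theta,U_{\theta'}]$ equal the scalar $\omega(\theta,\theta')=\partial_{v'}u-\partial_vu'$.

**Lemma A.1.** *If $[U,U']=\omega$ is a scalar, then $\omega^m=P(U)A+P(U')A'$. Here $A,A'$ are noncommutative polynomials in $U,U'$ that depend only on $\mathcal A$.*

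*Proof.* By Hermite interpolation, choose $h$ such that on $\mathcal A$ we have $h^{(j)}=0$ for $j<m$ and $h^{(m)}=1$. The Leibniz rule gives
$$P(U)h(U')=\sum_{j=0}^m\frac{\omega^j}{j!}h^{(j)}(U')P^{(j)}(U).$$
Now $P^{(m)}=m!$, and $P$ divides $h^{(m)}-1$ and each $h^{(j)}$ with $j<m$. ∎

### A.2 Proof of Theorem 4.1

Take two models with the same law of $J$, and mark the second with primes. Choose any $w,w'$ as in (A1), and put $v=\Sigma\nabla w$ and $v'=\Sigma'\nabla w'$. We claim that *the models are equivalent unless $\alpha:=\partial_aw'$ is zero.*

**Step 1: The operators commute.** Both $w(J)$ and $w'(J)$ are finite Gaussian mixtures, so they have all exponential moments. Hence (2) holds in both models for polynomials in $w,w'$. Apply Lemma A.1 to the two Stein operators, act on the function $1$, and take expectations. This gives $\omega=0$, so $\mathcal L=w+\partial_v$ and $\mathcal L'=w'+\partial_{v'}$ commute.

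**Step 2: A joint table.** Let $\varphi_\Sigma$ be the density of $G$, and put
$$f_q(x)=\mathbb E[\varphi_\Sigma(x-X)\mathbf 1_{Q=q}].$$
Differentiating gives $\mathcal Lf_q=qf_q$, and likewise $\mathcal L'f'_r=rf'_r$. Let $f=\sum_qf_q=\sum_rf'_r$, and let $\Pi_q$ be the Lagrange polynomials of $\mathcal A$. Define
$$f_{qr}=\Pi_q(\mathcal L)\Pi_r(\mathcal L')f .$$
These functions are smooth and integrable, because $w'(X)$ has all moments. Their row sums are $f_q$, their column sums are $f'_r$, and $\mathcal L'f_{qr}=rf_{qr}$. Solving this differential equation along $v'$ and summing over $r$ gives, with $\nu=\partial_{v'}w'$,
$$\sum_re^{tr}f_{qr}(x)=f_q(x+tv')\,e^{tw'(x)+t^2\nu/2}>0.\tag{5}$$

Let $S_q=\{r:f_{qr}\not\equiv0\}$ and $\pi_{qr}=\int f_{qr}$. Letting $t\to\pm\infty$ in (5) shows that $f_{qr}\ge0$ when $r$ is an endpoint of $S_q$. Thus $\pi_{qr}>0$ at both endpoints.

**Step 3: Overlap.** Integrating (5) yields
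$$\sum_r\pi_{qr}e^{tr}=c(t)\,e^{t\alpha q}\,\mathbb E[e^{tw'(Z)}\mathbf 1_{Q=q}],$$
where $c(t)>0$ does not depend on $q$. By (A2), the last factor lies between $\gamma\,\mathbb Ee^{tw'(Z)}$ and $\mathbb Ee^{tw'(Z)}$. Comparing growth rates as $t\to\pm\infty$ shows that $\max S_q-\alpha q$ and $\min S_q-\alpha q$ do not depend on $q$. So the supports of all rows have the same width. By symmetry, so do the supports of all columns.

Suppose $\alpha\ne0$. Then exactly one row meets the column $r=\max\mathcal A$, so every column has exactly one nonzero entry. All $m$ rows are nonempty, so each has exactly one, at $r=\alpha q+\text{const}$. An affine permutation of the centered set $\mathcal A$ is $q\mapsto\pm q$. Hence $f_q=f'_{\pm q}$, which proves the claim.

**Step 4: Counting.** Take pairwise inequivalent models, the first being the given one. By the claim, $\partial_{a_i}w_j=\mathbf 1_{i=j}$, so the $a_i$ are linearly independent.

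We may add to $w_1$ any affine function that vanishes on $b+\operatorname{span}(a,B)$. The claim holds for every such choice, so all $a_i$ lie in $\operatorname{span}(a,B)$. Thus there are at most $k+1$ classes. Equality holds for $k+1$ independent uniform $\mathcal A$-valued latents with linearly independent loadings.

Finally, let $C$ be bounded with a density, and suppose an inequivalent model exists. Since $\partial_aw'=0$, a Gaussian convolution of the law of $w'(Z)$ equals a Gaussian convolution of the law of $Q'$. Both variables are bounded, so the quadratic growth of the log moment generating function forces the two Gaussian variances to agree. Then $w'(Z)$ has the law of $Q'$. But $w'(Z)$ is constant or atomless, a contradiction. ∎

### A.3 Computing with Feasible Functionals

Let $\ell,s\le R^{O(1)}$ and $|\theta^*|\le s$. By Chebyshev's inequality, $R^{O(\ell)}\eta^{-2}$ items estimate all moments of order at most $\ell+m$ to within $\eta R^{-K\ell}$, with probability $0.99$, for any fixed $K$. We work on this event.

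The point mass at $\theta^*$ is then feasible. Since $\mathcal H^{-1}$ has coefficients $R^{O(\ell)}$, every feasible functional satisfies
$$\tilde{\mathbb E}\big[\langle P(U_\theta)f\rangle^2\big]\le R^{O(\ell)}\eta^2\quad\text{for monomials }f\text{ of degree at most }\ell.\tag{6}$$
Mixing the point mass with a little of the uniform measure on a ball gives a quantitatively interior feasible point. So the ellipsoid method solves our convex programs in time $R^{O(\ell)}$ for the values of $\eta$ used below.

We use four independent copies $\theta_1,\dots,\theta_4$ under the product functional, still written $\tilde{\mathbb E}$. Its moment matrices are Kronecker products, so positivity and the ball constraints persist. We treat $\theta^*$ as a fifth, deterministic copy.

Call a polynomial in the copies *negligible* if it is a combination of the expressions $\langle P(U_{\theta_i})f\rangle$ and $\omega(\theta_i,\theta_j)$, with polynomial multipliers of degree at most $\ell$ and total coefficient size $R^{O(\ell)}$.

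Lemma A.1, (6) and Cauchy–Schwarz give $\tilde{\mathbb E}\omega^{2m}\le R^{O(\ell)}\eta$. Also $\tilde{\mathbb E}\omega^2\le(\tilde{\mathbb E}\omega^{2m})^{1/m}$, because nonnegative univariate polynomials are sums of squares. Hence a negligible polynomial has pseudo-expectation at most $R^{O(\ell)}\eta^{1/(2m)}$ in absolute value.

**Reduction rule.** Let $\psi$ and $f$ have coefficients $R^{O(\ell)}$ and degrees at most a small constant times $\ell$. The coefficients of $f$ may be polynomials in the copies with the same bounds. Then, *up to a negligible polynomial,*
$$\langle\psi(U_{\theta_1},\dots,U_{\theta_4},w)f\rangle$$
*depends only on the values of $\psi$ on $\mathcal A^5$, and not on the order of the operators.*

Indeed, swapping adjacent operators introduces a factor $\omega$. A polynomial vanishing on $\mathcal A^5$ equals $\sum_iP(x_i)h_i(x)$ by division, and each factor $P(U_{\theta_i})$ can be moved to the left.

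### A.4 Proof of Theorem 4.2

**Normalization.** A first batch of $R^{O(1)}$ items gives, with probability $0.99$, affine coordinates in which $|\mathbb EJ|\le1$ and $I/2\preceq\operatorname{Cov}(J)\preceq2I$. This preserves the model and the notion of surrogate, and replaces $R$ by a fixed power of $R$. Now $\|\Sigma\|_{\rm op}\le2$ and $|a|,|\theta^*|\le s=4\sigma$.

**Flat polynomials.** Let
$$\chi(x)=\sum_{j\ge D}\binom{2D-1}{j}x^j(1-x)^{2D-1-j}.$$
Then $x^D$ divides $\chi$ and $(1-x)^D$ divides $1-\chi$. Let $l_\beta$ be the Lagrange polynomials of the difference set $\mathcal A-\mathcal A$. Put $\phi_0=1$ and $\phi_e=\sum_\beta\beta^e\,\chi\circ l_\beta$ for $1\le e\le m$. These have degree $O(D)$ and coefficients $2^{O(D)}$, and
$$\phi_e(x)=x^e,\qquad\phi_e^{(j)}(x)=0\quad(1\le j<D)\qquad\text{for }x\in\mathcal A-\mathcal A.\tag{7}$$

**Parameters.** Let $L=2\max_e\deg\phi_e$, and let $n=R^{O(1)}$ be the length of $\mathbf m$. For large constants $K_1,\dots,K_4$, chosen in this order, set
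$$\kappa=R^{-K_1}(Ds)^{-K_1D},\qquad\tau=R^{-K_2D},\qquad\ell=K_3D,\qquad\eta=R^{-K_4D}.$$
Finally set $t=(2nL^2/\kappa)^{1/(D-1)}$, so that $t=(D\sigma)^{O(1)}R^{O(1/D)}$.

The next two lemmas handle the two outcomes described in Section 3.2.

**Lemma A.2 (Finding a direction).** *Let $W\ne0$ be a symmetric tensor of order $i\ge2$. Suppose $|y|\le1$, $t\ge1$, and $\langle W,y^{\otimes i}\rangle^2\ge t^{1-i}\|W\|_F^2$. For independent standard Gaussian vectors $h_j$, the vector $f=W(h_1,\dots,h_{i-1},\cdot)$ satisfies $\langle f,y\rangle>|f|/\sqrt{2it}$ with probability $e^{-O(it)}$.*

*Proof.* First draw $h_j\sim N(y,I/t)$. Let $n_j$ be the squared Frobenius norm of $W$ contracted with $j$ copies of $y$, and let $\beta_j=\binom{i-1}jt^{j+1-i}$. Expanding $f$ into orthogonal terms gives
$$\mathbb E|f|^2=\sum_{j=0}^{i-1}\beta_jn_j,\qquad V:=\mathbb E\langle f,y\rangle^2=\sum_{j=0}^{i-1}\beta_jn_{j+1}.$$
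We have $\beta_j\le it\beta_{j-1}$, and $\beta_0n_0\le\beta_{i-1}n_i$ by hypothesis. So $\mathbb E|f|^2\le itV$.

The event $\mathcal E=\{\langle f,y\rangle^2>|f|^2/(2it)\}$ therefore satisfies $\mathbb E[\langle f,y\rangle^2\mathbf 1_{\mathcal E}]\ge V/2$. Gaussian hypercontractivity gives $\mathbb E\langle f,y\rangle^4\le9^iV^2$, so $\Pr(\mathcal E)\ge9^{-i}/4$.

The likelihood ratio with respect to $h_j\sim N(0,I/t)$ has second moment at most $e^{it}$. By Cauchy–Schwarz, $\mathcal E$ has probability at least $81^{-i}e^{-it}/16$ under that centered law. The event is invariant under rescaling the $h_j$, and the two signs of $f$ are equally likely. ∎

**Lemma A.3 (Diffuse solutions are correct).** *Let $\tilde{\mathbb E}$ be feasible, $|\theta_0|\le s$, and $y=(\theta-\theta_0)/(2s)$. Suppose*
$$\|\tilde{\mathbb E}y^{\otimes i}\|_F^2\le32n\kappa\qquad(D\le i\le L).\tag{8}$$
*Suppose also that some polynomial $c$, of degree at most $m$ and with coefficients $R^{O(D)}$, satisfies*
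$$\tilde{\mathbb E}c^2\le6n,\qquad\big|\tilde{\mathbb E}[c\,\mathbf m]-\mathbf m(\theta^*)\big|\le\sqrt{3\tau}.\tag{9}$$
*Then $\bar\theta=\tilde{\mathbb E}\theta$ is a $(1/R)$-surrogate of degree $D-1$.*

*Proof.* Put $\Delta=\theta_1-\theta_2$ and $\Delta'=\theta_3-\theta_4$. Abbreviate $c_1=c(\theta_1)$ and $c_3=c(\theta_3)$. Define polynomials on $\mathbb R^p$ by
$$\Psi_e=\tilde{\mathbb E}[c_1\,\phi_e(U_\Delta)1],\qquad F=\sum_{e=0}^m\frac{(-1)^e}{e!}P^{(e)}(w)\,\Psi_e .$$
The polynomial $\Psi_1$ will represent the error of $\bar\theta$. We show that every $\Psi_e$ is nearly constant along $a$ and that $F$ nearly vanishes. Overlap then forces $\Psi_1$ to be small.

**Step 1: High-order terms.** Let
$$\rho=\partial_{\xi_\Delta}u_{\Delta'},\qquad\rho_a=(\partial_au_\Delta)(\partial_au_{\Delta'}).$$
These are bilinear forms in $(\Delta,\Delta')$ of operator norm at most $s^2$. Suppose $D\le i+j\le L/2$, and put $\nu=2(i+j)$. By independence of the copies,
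$$\tilde{\mathbb E}[\rho^{2i}\rho_a^{2j}]\le s^{2\nu}\|\tilde{\mathbb E}\Delta^{\otimes\nu}\|_F^2.$$

Since $\Delta=2s(y_1-y_2)$, the tensor $\tilde{\mathbb E}\Delta^{\otimes\nu}$ is $(2s)^\nu$ times a signed sum of $2^\nu$ rearranged products $\tilde{\mathbb E}y^{\otimes l}\otimes\tilde{\mathbb E}y^{\otimes(\nu-l)}$. In each product, one order lies in $[D,L]$, so (8) applies to it. The other factor has Frobenius norm at most $1$ by the ball constraint. Thus
$$\tilde{\mathbb E}[\rho^{2i}\rho_a^{2j}]\le s^{O(D)}n\kappa.$$

Let $r$ be any polynomial in the copies of constant degree, with coefficients $R^{O(1)}D^{O(D)}$. By (9) and the ball constraints, $\tilde{\mathbb E}[c_1^2c_3^2r^2]\le R^{O(1)}D^{O(D)}$. Cauchy–Schwarz gives
$$\big|\tilde{\mathbb E}[c_1c_3\,\rho^i\rho_a^j\,r]\big|\le R^{O(1)}(Ds)^{O(D)}\sqrt\kappa.\tag{10}$$
The exponent of $R$ here does not depend on $D$, and the implicit constants do not depend on $K_1,\dots,K_4$.

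**Step 2: Derivatives along $a$.** By (4), for $j\ge0$,
$$(\partial_a^j\Psi_e)(\partial_a^j\Psi_{e'})=\sum_{i\ge0}\frac1{i!}\,\tilde{\mathbb E}\Big[c_1c_3\,\rho^i\rho_a^j\;\phi_e^{(i+j)}(U_\Delta)\,\phi_{e'}^{(i+j)}(U_{\Delta'})1\Big].\tag{11}$$
Take $j\ge1$ and $e=e'$, and apply $\langle\cdot\rangle$. Terms with $i+j<D$ are negligible by (7) and the reduction rule.

In each remaining term, the rule lets us replace the operator polynomial by its interpolant on $\mathcal A^5$. The interpolant has constant degree and coefficients $D^{O(D)}$, so (10) applies. Hence
$$\|\partial_a^j\Psi_e(X)\|_2\le\delta\quad(j\ge1),\qquad\text{where }\delta=R^{O(1)}(Ds)^{O(D)}\kappa^{1/4}.\tag{12}$$

**Step 3: $F$ is small.** Expand $\langle F^2\rangle$ using (11) with $j=0$. Terms with $i\ge1$ are bounded as in Step 2. By (7) and Taylor's formula, the terms with $i=0$ sum, up to a negligible error, to
$$\tilde{\mathbb E}\big[c_1c_3\,\langle P(w-U_\Delta)P(w-U_{\Delta'})1\rangle\big].$$
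The bracket has degree at most $m$ in $\theta_1$. By (9), averaging it against $c_1$ substitutes $\theta_1=\theta^*$, with total error $R^{O(1)}\sqrt\tau$. The first operator becomes $P(U_{\theta_2})$, so the result is negligible. Thus $\|F(X)\|_2\le\delta$, after adjusting the constants in $\delta$.

**Step 4: Overlap.** For $q\in\mathcal A$ put $X_q=aq+Z$. By (A2), $\|F(X_q)\|_2\le\delta/\sqrt\gamma$. Taylor expansion along $a$ and (12) give $\|\Psi_e(X_q)-\Psi_e(X)\|_2=O(\delta)$. Since $w(X_q)=q$ and $P(q)=0$,
$$\Big\|\sum_{e=1}^m\frac{(-1)^e}{e!}P^{(e)}(q)\,\Psi_e(X)\Big\|_2=O(\sqrt R\,\delta)\qquad\text{for every }q\in\mathcal A.$$
The sum is a polynomial in $q$ of degree at most $m-1$, and its $q^{m-1}$ coefficient is $-m\Psi_1(X)$. Interpolating at the $m$ levels gives $\|\Psi_1(X)\|_2=O(\sqrt R\,\delta)$. This is at most $1/(2R)$ for large $K_1$.

**Step 5: The surrogate.** Let $\deg g<D$ and $\|g(J)\|_2=1$, and put $f=\mathcal Hg$. Then $\|f(X)\|_2\le1$. By Markov's inequality, some $x$ with $|x|\le R^{O(1)}$ has $\mathbb Eg(x+G)^2\le3$. Since $\Sigma\succeq I/R$, a Hermite expansion around $x$ shows that $g$ and $f$ have coefficients $R^{O(D)}$.

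By (4),
$$\langle\Psi_1f\rangle=\sum_{j<D}\frac1{j!}\tilde{\mathbb E}\big[c_1\langle\phi_1^{(j)}(U_\Delta)\,\partial_{\xi_\Delta}^jf\rangle\big].$$
By (7), this equals $\tilde{\mathbb E}[c_1\langle U_\Delta f\rangle]$ up to a negligible error. By (9), the latter is within $R^{O(D)}\sqrt\tau$ of
$$\langle(w-U_{\bar\theta})f\rangle=\mathbb E[Qg(J)]-\mathbb E[T_{\bar\theta}g(J)].$$
The errors total at most $1/(2R)$ for large $K_2$ and $K_4$. Step 4 gives $|\langle\Psi_1f\rangle|\le1/(2R)$, which completes the proof. ∎

**Completing the proof of the theorem.** Consider one round with maximizer $\Lambda$. Write
$$\lambda=\Lambda[1],\quad M=\Lambda[\mathbf m\mathbf m^\top],\quad W_i=\Lambda[y^{\otimes i}],\quad\mathbf m_*=\mathbf m(\theta^*),\quad y_*=\frac{\theta^*-\theta_0}{2s}.$$
Differentiate (3) along rescalings of $\Lambda$, and along additions of the point mass at $\theta^*$. This gives
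$$\lambda+\frac1\kappa\sum_i\|W_i\|_F^2\le2n,\qquad\mathbf m_*^\top(\tau I+M)^{-1}\mathbf m_*\le2+\frac1\kappa\sum_i\langle W_i,y_*^{\otimes i}\rangle.\tag{13}$$
An exact maximizer gives $n$ and $1$ in place of $2n$ and $2$. The slack allows the program to be solved to accuracy $R^{-O(D)}$.

*Case I: $\sum_i\langle W_i,y_*^{\otimes i}\rangle>\kappa$.* By (13), some $i\in[D,L]$ satisfies
$$\langle W_i,y_*^{\otimes i}\rangle^2\ge\frac{\kappa^2}{L^2}\ge\frac{\kappa}{2nL^2}\|W_i\|_F^2\ge t^{1-i}\|W_i\|_F^2.$$
By Lemma A.2, with probability $e^{-O(Lt)}$ the move decreases $|y_*|^2$ by at least $1/(2Lt)$. The projection cannot increase it.

*Case II: $\sum_i\langle W_i,y_*^{\otimes i}\rangle\le\kappa$.* Then $\mathbf m_*\mathbf m_*^\top\preceq3(\tau I+M)$. The entry of the constant monomial gives $\lambda\ge1/4$, so $\tilde{\mathbb E}=\Lambda/\lambda$ satisfies (8). Put
$$c(\theta)=\lambda\,\mathbf m_*^\top(\tau I+M)^{-1}\mathbf m(\theta).$$
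Its coefficients are at most $2n\sqrt{3/\tau}$. Moreover $\tilde{\mathbb E}c^2\le3\lambda\le6n$ and $\tilde{\mathbb E}[c\,\mathbf m]=\mathbf m_*-\tau(\tau I+M)^{-1}\mathbf m_*$, so (9) holds. By Lemma A.3, the recorded candidate is a surrogate.

Since $|y_*|\le1$, there cannot be more than $2Lt$ consecutive successful moves. A run therefore reaches Case II with probability $e^{-O(L^2t^2)}$. Repeating it $e^{O(L^2t^2)}$ times proves the theorem. ∎

### A.5 Proof of Theorem 4.3

Take $s=R^3$ and a large constant $\ell$. Let $\zeta$ be a sufficiently small inverse power of $R$, and let $\eta$ be a sufficiently high fixed power of $\zeta$. The notation $\tilde O$ hides factors $R^{O(1)}\operatorname{polylog}(1/\zeta)$. Write $\alpha=\partial_au$ and $\bar p=p+1$.

**Step 1: Fixing the noise.** Under (N1), add the constraint $\tilde{\mathbb E}|v-\hat\Sigma\nabla u|^2\le\eta^2$. It holds at $\theta^*$.

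Under (N2), use the test function $f_i^m(\partial_\xi f_i)^m$. Every term that retains a factor $f_i$ vanishes at $X$, so
$$\langle P(U_\theta)[f_i^m(\partial_\xi f_i)^m]\rangle=(-1)^mm!\,\langle(\partial_\xi f_i)^{2m}\rangle .$$
By (6), the pseudo-expectation of this is $\tilde O(\eta)$. In either case, $\tilde{\mathbb E}|\xi|^2=\tilde O(\eta^{1/m})$.

**Step 2: Splitting.** The difference $\langle P(U_\theta)P(u)\rangle-\langle P(u)^2\rangle$ vanishes when $\xi=0$. Step 1 and (6) therefore give $\tilde{\mathbb E}\langle P(u)^2\rangle=\tilde O(\eta^{1/(2m)})$. By overlap,
$$\langle P(u)^2\rangle\ge\gamma\sum_q\mathbb E\,P(\alpha q+u(Z))^2\ge\Omega(\gamma)\,\alpha^{2m-2}\,\mathbb Eu(Z)^2 .$$
The last step holds because the divided difference of $q\mapsto P(\alpha q+u(Z))$ over $\mathcal A$ is $m\alpha^{m-1}u(Z)$. In both inequalities the difference is a sum of squares in $\theta$. The same is true of $\alpha^2\le\epsilon+\epsilon^{2-m}\alpha^{2m-2}$ for any $\epsilon>0$. For small enough $\eta$, every feasible functional thus satisfies
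$$\tilde{\mathbb E}|\xi|^2\le\zeta^6,\qquad\tilde{\mathbb E}[\alpha^2\,\mathbb Eu(Z)^2]\le\zeta^6.\tag{14}$$

Let $\mu(\theta)\in\mathbb R^{\bar p}$ collect the values $\hat{\mathbb E}[T_\theta g(J)]$ for $g=1,x_1,\dots,x_p$, and put $\mu_*=\mu(\theta^*)$. Write $\bar X=(1,X)$ and $\Gamma=\mathbb E\bar X\bar X^\top$. Up to sampling error,
$$\mu(\theta)=\Gamma u-(0,\xi)=\alpha\Gamma w+\mathbb E[\bar Xu(Z)]-(0,\xi).$$
With $\bar a=(0,a)$, overlap gives $\bar a\bar a^\top\preceq O(R)\Gamma$. Hence $z=(\Gamma+\zeta^2I)^{-1}\bar a$ has norm $\tilde O(1/\zeta)$, and $\Gamma z=\bar a+\tilde O(\zeta)$. By (14),
$$\tilde{\mathbb E}[\alpha\mu]=\tilde{\mathbb E}[\alpha^2]\,\mu_*+\tilde O(\zeta^3),\qquad\tilde{\mathbb E}(z^\top\mu-\alpha)^2=\tilde O(\zeta^2).\tag{15}$$

**Step 3: A spanning family.** Set $\tau=\zeta^4$. We collect matrices $M_i=\tilde{\mathbb E}_i[\mu\mu^\top]$ from feasible functionals, and maintain the operator
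$$\mathcal K=\tau^2\,\mathrm{Id}+\sum_iM_i\otimes M_i$$
on symmetric matrices. By semidefinite programming, either find a feasible $M$ for which some coordinate of $\mathcal K^{-1/2}M$ has absolute value at least $1$, and add it, or certify that all coordinates are always at most $2$, and stop.

Each addition at least doubles $\det\mathcal K$, so there are $\tilde O(1)$ additions. At the end, $M_*=\mu_*\mu_*^\top$ satisfies $\langle M_*,\mathcal K^{-1}M_*\rangle\le4\bar p^2$. Thus $M_*=\tau W+\sum_ic_iM_i$ for some $W,c$ with $\|W\|_F^2+|c|^2\le4\bar p^2$.

Put $S=\tau I+\sum_iM_i$ and $x_*=S^{-1/2}\mu_*$. Then $M_*\preceq2\bar pS$, so $|x_*|^2\le2\bar p$. Also $1/|x_*|=\tilde O(1)$, because $w^\top\mu_*$ approximates $\mathbb EQ^2=\Omega(\gamma)$.

**Step 4: An eigenvector.** Let $t_i=\tilde{\mathbb E}_i\alpha^2$. From (15), $M_i\preceq S$ and Cauchy–Schwarz,
$$S^{-1/2}M_iz=t_ix_*+\tilde O(\zeta),\qquad S^{1/2}z=\Big(\sum_it_i\Big)x_*+\tilde O(\zeta).\tag{16}$$
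Pair the second equation with $x_*$. Since $z^\top\mu_*=1+\tilde O(\zeta)$, we get $\sum_it_i\ge1/(4\bar p)$.

Draw $Y=\tau W_0+\sum_ig_iM_i$ with standard Gaussian $W_0$ and $g_i$, so that $Y\sim N(0,\mathcal K)$. Put $\bar Y=S^{-1/2}YS^{-1/2}$. With probability $0.99$ all the Gaussian coefficients are $\tilde O(1)$. Then $\|\bar Y\|_{\rm op}=\tilde O(1)$, and (16) shows that $\bar Yx_*$ lies within $\tilde O(\zeta)$ of the line through $x_*$.

Since $\mathcal K\succeq M_*\otimes M_*/(4\bar p^2)$, we can write $\bar Y=\bar Y'+g\,x_*x_*^\top/(2\bar p)$, with $g$ standard Gaussian and independent of $\bar Y'$. Varying $g$ moves the diagonal entry along $x_*$ and fixes the block on $x_*^\perp$. With probability $0.99$, that entry is $\Omega(|x_*|^2/\bar p^2)$ away from every eigenvalue of the block.

The off-diagonal block is $\tilde O(\zeta)$. By Davis–Kahan, $\bar Y$ has a unit eigenvector $x=\beta x_*+\tilde O(\zeta)$, where $\beta=\pm1/|x_*|$.

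**Step 5: The output.** For each vector $x$ in an orthonormal eigenbasis of $\bar Y$, compute
$$\theta_x=\sum_i\tilde{\mathbb E}_i\big[\theta\,(x^\top S^{-1/2}\mu(\theta))\big].$$
Cauchy–Schwarz gives $|\theta_x|=\tilde O(1)$ and $|\xi_x|=\tilde O(\zeta^3)$. For the eigenvector of Step 4,
$$\mu(\theta_x)=(S-\tau I)S^{-1/2}x=\beta\mu_*+\tilde O(\zeta).$$
Therefore
$$\|u_x(X)-\beta Q\|_2^2=(u_x-\beta w)^\top\Gamma(u_x-\beta w)=\tilde O(\zeta).$$

It remains to find $|\beta|$. For $j<2m$, the number $\hat{\mathbb E}[T_{\theta_x}^j1]$ estimates $\mathbb E(\beta Q)^j$ to within $\tilde O(\sqrt\zeta)$. The $m\times m$ Hankel matrix of these moments has inverse of norm $\tilde O(1)$, because each level has probability at least $\gamma$. Solving the Hankel system estimates $\prod_q(t-\beta q)$, whose $t^{m-2}$ coefficient is $-\beta^2\sum_qq^2/2$. This gives $\hat\beta=|\beta|+\tilde O(\sqrt\zeta)$.

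Output $\pm\theta_x/\hat\beta$ for each $x$ for which this is defined and has norm $\tilde O(1)$. One output has $\|u(X)-Q\|_2+|\xi|=\tilde O(\sqrt\zeta)$. For every polynomial $g$, integration by parts gives
$$\mathbb E[T_\theta g(J)]-\mathbb E[Qg(J)]=\mathbb E\big[(u(X)-Q-\xi^\top\Sigma^{-1}G)\,g(J)\big].$$
Cauchy–Schwarz completes the proof. ∎

### A.6 Proof of Corollary 4.4

Let $V$ be the vector $(1,J)$, linearly transformed to have identity second moment. The best affine aggregator is $\nu^\top V$ with $\nu=\mathbb E[QV]$. Using $\nu'$ instead adds $|\nu'-\nu|^2$ to the risk.

Each candidate gives a vector $\nu_j=\mathbb E[T_{\theta_j}V]$, and one of these is within $\varepsilon$ of $\nu$. With $R^{O(1)}$ unlabeled items, the transformation and all the $\nu_j$ can be estimated with an effect of at most $\varepsilon$ on the bounds below.

For each pair $\nu_i\ne\nu_j$, estimate the component of $\nu$ along the unit vector $e$ parallel to $\nu_i-\nu_j$. Since $Q\,e^\top V$ has variance $O(1)$, median-of-means makes all these estimates $\varepsilon$-accurate with $O(\varepsilon^{-2}\log N)$ labels.

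Select the candidate whose largest discrepancy from the estimates is smallest. Both it and the good candidate have discrepancy $O(\varepsilon)$. Comparing them along their own difference shows that they are $O(\varepsilon)$ apart. ∎

### A.7 Proof of Proposition 4.5

Let $X^0$ be uniform on $\{\pm e_1,\dots,\pm e_p\}$. For $r\in\{\pm1\}^p$ put
$$Q=r^\top X^0,\qquad a=r/p,\qquad B=I-rr^\top/p,\qquad b=0.$$
Then $X^0=aQ+BX^0$, the function $w(x)=r^\top x$ verifies (A1), and $\mathbb E[QX^0]=r/p$.

**Part 1.** Take $C=BX^0$ and $\Sigma=I/p$. The law of $J=X^0+G$ does not depend on $r$, whereas $\mathbb E[QJ]=r/p$. Also $\mathbb Ew(J)^2=2$ and $a^\top\operatorname{Cov}(J)^{-1}a=1/2$.

**Part 2.** Take $C=BX^0+G'$ with independent $G'\sim N(0,pB)$, and take $\Sigma=2pI-pB$. For every $r$, the scores have the law of $X^0+N(0,2pI)$.

Given $Q=q$, the density of $C$ on $r^\perp$ is proportional to
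$$e^{-|c|^2/(2p)}\sum_ie^{qr_ic_i/p},$$
with a constant that does not depend on $q$. On the event $\|C\|_\infty\le p$, the two densities are within a factor $e^2$ of each other.

Condition $(Q,C)$ on this event. The resulting model satisfies (A2) with $\gamma=1/(1+e^2)>1/9$. It also satisfies (A3) with $R=\operatorname{poly}(p)$, and has $\sigma=O(p)$. The discarded event has probability at most $2pe^{-(p-1)^2/(2p)}$, so $\mathbb E[QJ]=r/p+e^{-\Omega(p)}$.

With at most $e^{p/8}$ items, the law of the sample is within $o(1)$ in total variation of a law that does not depend on $r$. For large $p$, an estimate with relative error $1/4$ disagrees in sign with $r$ in at most $p/15$ coordinates. So one estimate serves at most $2^{p/2}$ values of $r$. For uniform $r$, a list of length $N$ therefore succeeds with probability at most $N2^{-p/2}+o(1)$. ∎
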